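\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FF}{\mathcal{F}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\title{\bf Limits of approximate cross-validated mean estimates in Poisson and logistic mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AXE method of Zhang, Daniels, Li and Bao approximates leave-one-cluster-out posterior means without refitting. For linear mixed models its stated error decreases with the number of clusters. We show that no such guarantee extends to its version for generalized linear mixed models. We study Poisson and logistic models with one linear predictor per cluster, a known prior covariance with bounded diagonal, and data drawn from the model. With $J$ clusters of size $n$, both large, the worst-case squared error of AXE on the link scale, truncated at one and averaged over folds, has exact order $\min(1,J/n)$. For Poisson data the lower bound holds for every linearization point at once, so further iterations cannot remove it. With unequal cluster sizes the Poisson error can diverge in almost every fold although all clusters grow. We also show that the dependence on $J$ is avoidable. With weights computed from the counts, working responses from a single exact draw of the full-data posterior give conditionally unbiased estimates whose fold-averaged mean squared error is at most $n^{-1+o(1)}$, uniformly in $J$ and the covariance.
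\end{abstract}

\section{Introduction}

Leave-one-cluster-out cross-validation (LCO-CV) measures how well a Bayesian hierarchical model predicts a cluster that it has not seen. Done directly, it needs one posterior computation per cluster. \citet{zhang} proposed a shortcut called AXE, which freezes the variance parameters at their full-data posterior means and solves a linear problem in each fold. For linear mixed models they state a relative error of order $n_j/N$, the share of the data in the held-out cluster, with no restriction on the dependence between random effects. They report that having many clusters matters more than having large ones.

Half of their examples are generalized linear mixed models (GLMMs). There AXE also freezes the weights and working responses of iterative weighted least squares (IWLS). No error bound is given for this step. The authors note that accuracy will depend on that of IWLS, and suggest extra iterations when the frozen weights are in doubt.

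We ask how far the linear theory can be carried over to GLMMs. To isolate the new step we take the covariance as known, in which case linear AXE is exact. We keep their assumptions that rows of the design are identical within a cluster and that the data come from the model, and we bound the prior variances of the linear predictors. We obtain three results.
\begin{enumerate}
\item For Poisson and logistic models with $J$ clusters of size $n$, both large, the worst-case truncated squared error of AXE, averaged over folds, has order $\min(1,J/n)$. Uniform accuracy therefore requires each cluster to be much larger than the number of clusters.
\item For Poisson models the obstruction does not come from freezing the weights. In our examples every linearization point errs in the same direction, and we determine the size of the smallest possible error. It tends to $1/2$ in every fold for centred exchangeable effects when $J\gg n\gg1$, and it can diverge in unbalanced designs.
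\item In both families, a modification with the same linear algebra has fold-averaged mean squared error at most $n^{-1+o(1)}$ for every $J$. It needs only one exact draw from the full-data posterior.
\end{enumerate}

Section~\ref{sec:main} gives the setting and the theorems. Section~\ref{sec:existing} relates them to earlier work, Section~\ref{sec:examples} presents explicit examples, and Section~\ref{sec:discussion} discusses their scope. The theorems are proved in Appendix~\ref{app}.

\section{AXE for generalized linear mixed models}\label{sec:main}

Section~\ref{sec:def} writes AXE in terms of cluster totals. Sections~\ref{sec:rate} and~\ref{sec:any} contain the lower bounds, and Section~\ref{sec:repair} the modified estimator.

There are $J$ clusters, of sizes $n_1,\dots,n_J$, and $N=\sum_kn_k$. All responses in cluster $k$ share the linear predictor $\eta_k=x_k^\top\beta$, where $\beta$ collects the fixed and random effects and has a centred normal prior. Thus
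\[
\eta\sim N(0,K),\qquad \Omega=K^{-1}.
\]
We assume that $K$ lies in the class $\mathcal K_s$ of positive-definite matrices with $K_{kk}\le s^2$ for all $k$. Given $\eta$, the cluster totals $y_k$ are independent, with likelihood proportional to $\exp\{y_k\eta_k-n_kb(\eta_k)\}$. Here $b(x)=e^x$ (Poisson) or $b(x)=\log(1+e^x)$ (logistic). The mean function is $\mu_k=n_kb'$.

As in Corollary~2.2 of \citet{zhang}, the target is the cross-validated mean of the linear predictor,
\[
m_j=E(\eta_j\mid y_{-j}),
\]
and probabilities refer to the joint law of $(\eta,y)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $s$. The $j$th unit vector is $\ee_j$.

\subsection{Weights and working responses}\label{sec:def}

The training posterior of fold $j$ has density proportional to $e^{-U_j}$, where
\[
U_j(x)=\tfrac12x^\top\Omega x+\sum_{k\ne j}\{n_kb(x_k)-y_kx_k\}.
\]
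Given positive weights $\omega$ and a point $x\in\mathbb R^J$, form the working responses $z_k=x_k+\{y_k-\mu_k(x_k)\}/\omega_k$. Treating $z_k$ as a $N(\eta_k,1/\omega_k)$ observation for $k\ne j$ gives the prediction
\begin{equation}\label{eq:G}
G_j(x;\omega)=\sum_{k\ne j}u_k\{\omega_kx_k+y_k-\mu_k(x_k)\}=x_j-u^\top\nabla U_j(x),
\end{equation}
where $u=(\Omega+\sum_{k\ne j}\omega_k\ee_k\ee_k^\top)^{-1}\ee_j$. This vector satisfies
\begin{equation}\label{eq:row}
\sum_{k\ne j}\omega_ku_k^2\le u_j\le K_{jj}\le s^2 .
\end{equation}

IWLS linearized at a point $\xi$ uses the weights $\mu_k'(\xi_k)$ and returns
\[
A_j(\xi)=G_j\bigl(\xi;\mu'(\xi)\bigr).
\]
The AXE estimate on the link scale is $\hat A_j=A_j(\hat\eta)$, where $\hat\eta$ is the full-data posterior mode, the fixed point of full-data IWLS. The result of any number of further iterations on the training data is also of the form $A_j(\xi)$.

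\subsection{The worst-case rate under LCO-CV}\label{sec:rate}

\begin{theorem}\label{thm:rate}
Consider either family, with $s^2\ge2$ and $n_k=n$ for all $k$. There is $n_0$ such that for all $J,n\ge n_0$,
\[
c\min\Bigl(1,\frac Jn\Bigr)\le\sup_{K\in\mathcal K_s}\frac1J\sum_{j=1}^JE\min\bigl\{1,(\hat A_j-m_j)^2\bigr\}\le C\min\Bigl(1,\frac Jn\Bigr).
\]
The upper bound holds for each fold separately.
\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{remark}
In a balanced design, the rate stated by \citet{zhang} for linear models is $1/J$. Their theorem makes no claim about GLMMs, and Theorem~\ref{thm:rate} shows that it has no analogue there. The worst-case error grows with $J$, and it vanishes if and only if $J/n\to0$.
\end{remark}

\begin{remark}
The error arises by accumulation. Replacing $\mu_k$ by a tangent line moves the estimate of a well-observed $\eta_k$ by about $1/n$. This is negligible beside its standard error $n^{-1/2}$. A leave-out prediction, however, combines $J-1$ such estimates. Their sampling errors add in quadrature, while their shifts can add linearly.
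\end{remark}

\subsection{A lower bound for all linearization points}\label{sec:any}

One might hope to escape Theorem~\ref{thm:rate} by iterating, or by linearizing at the posterior mean. To cover all such choices, define
\[
\Delta_j=m_j-\sup_{\xi\in\mathbb R^J}A_j(\xi).
\]
When $\Delta_j>0$, every linearization point underestimates $m_j$ by at least $\Delta_j$. This includes points chosen separately for each fold with knowledge of $m_j$.

\begin{theorem}\label{thm:any}
Consider the Poisson family with $J\ge2$ and $K=(I+aa^\top)^{-1}\in\mathcal K_1$, where all $a_k>0$. Let $j$ be a fold with $a_j=1$, and put
\[
P=\sum_{k\ne j}\frac{a_k}{n_k},\quad R=\sum_{k\ne j}\frac{a_k^2}{n_k},\quad
\tilde P=\sum_{k\ne j}\frac{a_k}{n_ke^{\eta_k}},\quad \tilde R=\sum_{k\ne j}\frac{a_k^2}{n_ke^{\eta_k}},\quad x_0=\frac P{1+R}.
\]
For each $\epsilon\in(0,1)$ there are $\rho,c_\epsilon\in(0,1)$, depending only on $\epsilon$, with the following property. If
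\begin{equation}\label{eq:cond}
1+a_k+a_kx_0\le\rho\sqrt{n_k}\qquad\text{for all }k\ne j,
\end{equation}
then with probability at least $1-\epsilon$,
\[
(1-\epsilon)\frac{\tilde P}{4+2\tilde R}\le\Delta_j\le(1+\epsilon)\frac{\tilde P}{4+2\tilde R}
\qquad\text{and}\qquad c_\epsilon x_0\le\Delta_j\le x_0/c_\epsilon .
\]
\end{theorem}

\begin{corollary}\label{cor:any}
Consider the Poisson family with $n_k=n$. There are absolute constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $J\ge2$, some $K\in\mathcal K_1$ satisfies
\[
\Pr\Bigl\{\inf_\xi|A_j(\xi)-m_j|\ge c\min\bigl(1,\sqrt{J/n}\bigr)\Bigr\}\ge\tfrac12
\]
for at least half of the folds $j$.
\end{corollary}

Both are proved in Appendix~\ref{app:any}.

\begin{remark}
Condition~\eqref{eq:cond} does not limit $J$. The theorem applies even when there are so many clusters that some counts are zero.
\end{remark}

\begin{remark}
The error persists on the response scale. By Jensen's inequality $E(y_j\mid y_{-j})\ge n_je^{m_j}$, so the predicted count $n_je^{A_j(\xi)}$ is at most $e^{-\Delta_j}$ times the cross-validated one.
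\end{remark}

\subsection{Removing the dependence on the number of clusters}\label{sec:repair}

For Poisson data, Theorem~\ref{thm:any} rules out tangent lines. We therefore choose the slope and the point separately. The slopes are the \emph{count weights}
\begin{equation}\label{eq:w}
w_k=y_k+1\quad\text{(Poisson)},\qquad w_k=\frac{(y_k+1)(n_k-y_k+1)}{n_k}\quad\text{(logistic)}.
\end{equation}
The points are $M\ge1$ draws $\eta^{(1)},\dots,\eta^{(M)}$. Given $y$, each must have the full-data posterior as its law, but they need not be independent. Define
\[
\tilde A_j=\frac1M\sum_{i=1}^MG_j(\eta^{(i)};w).
\]

\begin{theorem}\label{thm:repair}
Let $n_{\min}$ and $n_{\max}$ be the smallest and largest cluster sizes. For either family, every $K\in\mathcal K_s$ and every $M\ge1$, we have $E(\tilde A_j\mid y_{-j})=m_j$ and
\[
\frac1J\sum_{j=1}^JE(\tilde A_j-m_j)^2\le\frac{Ce^{C\sqrt{\log n_{\max}}}}{n_{\min}},\qquad
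\max_jE(\tilde A_j-m_j)^2\le\frac{Ce^{C\sqrt{\log J}}}{n_{\min}} .
\]
For the Poisson family with $J\ge2$ and a sufficiently large common size $n$, some $K\in\mathcal K_1$ makes the fold average at least $c/n$ for every $M$.
\end{theorem}

The proof is in Appendix~\ref{app:repair}.

\begin{remark}
Let $z$ be the vector of working responses averaged over the draws, and let $Q=\{K+\diag(w)^{-1}\}^{-1}$. Then $\tilde A_j=z_j-(Qz)_j/Q_{jj}$. Given $K$ and the draws, all folds together cost $O(J^3+MJ)$ operations.
\end{remark}

\section{Existing approximations and error bounds}\label{sec:existing}

The working model behind AXE is that of penalized quasi-likelihood \citep{bc}, whose bias for small clusters is well known \citep{breslowlin}. For independent clusters, \citet{ning} show that the ratio of the number of clusters to their size determines the limit law of the error in the predicted random effects. Our lower bounds concern errors that stay of constant order, or diverge, while all clusters grow.

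The closest lower bound is due to \citet{kats}, following work on high-dimensional Laplace integrals by \citet{shun} and \citet{ogden}. She proves that $d^2\ll N$ is in general necessary for the Laplace approximation to a $d$-dimensional posterior to be accurate in total variation. She also identifies the leading term of the difference between mean and mode. Since $J/n=J^2/N$, Theorem~\ref{thm:rate} has the same scale, and its upper bound is what her results would suggest. A total variation lower bound does not, however, show that any given coordinate is badly predicted. We show that the error reaches the leave-out means of a constant fraction of the clusters, and in the Poisson examples we compute it beyond the threshold. The bounds for her skew correction also require $d^2/N$ to be small, up to model-dependent factors. The fold average in Theorem~\ref{thm:repair} has no such restriction, at the price of a posterior draw.

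By \eqref{eq:G}, $\hat A_j$ comes from one Newton step on $U_j$. The same step underlies the diagnostics of \citet{preg} and the Laplace leave-one-out method studied by \citet{vehtari}. \citet{rad} and \citet{bellec} compare it with the refitted optimizer in high dimensions. Such comparisons cannot detect the error in Theorem~\ref{thm:any}, where the refitted optimizer is itself the best linearization point. \citet{liu} follow a similar update with a variational correction of the mean. Our lower bounds do not cover that correction.

The estimator $\tilde A_j$ combines two known ideas. The expression $x_j-u^\top\nabla U_j(x)$ is a first-order zero-variance control variate for the training posterior \citep{ac,mira}. We evaluate it at draws from the \emph{full-data} posterior. Its expectation there has the form of the cavity estimate of \citet{ow}, which they derive by treating the leave-out distribution as Gaussian. Theorem~\ref{thm:repair} adds exact unbiasedness under the weights \eqref{eq:w} and an error bound uniform over $\mathcal K_s$ and $J$. \citet{saenz} use leave-one-out arguments for a different purpose, to characterize posterior marginals in high-dimensional generalized linear models.

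\section{Examples}\label{sec:examples}

Table~\ref{tab} lists three Poisson designs covered by Theorem~\ref{thm:any}. In each of them $Em_j^2\le1$, so the target stays bounded in probability.

\begin{table}[ht]
\centering
\caption{Smallest error over all linearization points, for $K=(I+aa^\top)^{-1}$. Limits and orders are in probability.}\label{tab}
\begin{tabular}{llll}
\toprule
Design & Regime & Folds & $\Delta_j$\\
\midrule
Centred effects & $J\gg n\gg1$ & all & $\to1/2$\\
Unequal sizes & $J\gg1$, sizes $J^{1/4}$ and $J$ & all but $\lceil J^{1/2}\rceil$ & $\asymp J^{1/8}$\\
Well-conditioned $K$ & $n\gg1$ & one & $\asymp\sqrt J/n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Centred exchangeable effects}
Take $a=\one$ and $n_k=n$. Then $K=I-\one\one^\top/(J+1)$, the covariance of $J$ out of $J+1$ independent standard normal effects after centring. Here $x_0<1$, so \eqref{eq:cond} holds for large $n$. If also $J/n\to\infty$, then $\tilde P=\tilde R\to\infty$ and $\Delta_j\to1/2$ in probability, for each fold. The fold-averaged error of $\tilde A_j$ tends to zero however fast $J$ grows.

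\subsection{Unequal cluster sizes}
Give $\lceil J^{1/2}\rceil$ clusters size $\lceil J^{1/4}\rceil$ and $a_k=J^{-1/8}$. Give the others size $J$ and $a_k=1$. For a fold of the second kind, $P\asymp J^{1/8}$ and $R\asymp1$. Moreover $(1+a_k+a_kx_0)/\sqrt{n_k}=O(J^{-1/8})$ for every $k$, so $\Delta_j\asymp J^{1/8}$. In these folds the predicted rate $e^{A_j(\xi)}$ tends to zero in probability, uniformly in $\xi$. In contrast, $E(\tilde A_j-m_j)^2\le J^{-1/4+o(1)}$ for every fold.

\subsection{A well-conditioned covariance}
Take $n_k=n$, $a_1=1$, and $a_k=J^{-1/2}$ for $k>1$. The eigenvalues of $K$ lie in $[1/3,1]$. For fold $1$ we have $x_0\asymp\sqrt J/n$ and $a_kx_0\le1/n$ for $k>1$. Thus \eqref{eq:cond} holds for large $n$, and $\Delta_1$ diverges if $J\gg n^2$.

\section{Discussion}\label{sec:discussion}

Under arbitrary dependence, the GLMM version of AXE is uniformly accurate in balanced designs exactly when $n\gg J$. This excludes the setting with many clusters, where a shortcut is most useful. For Poisson data, no choice of linearization point helps. Count weights and posterior draws reduce the requirement, on average over folds, to $n\gg1$.

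The results have three limitations. First, the covariances that spoil a constant fraction of the folds are nearly singular, as happens under soft linear constraints on the random effects. We do not claim that AXE fails on average for independent effects. Second, our upper bounds assume a known covariance, a correct model and, in Theorem~\ref{thm:repair}, exact posterior draws. Estimating the covariance adds an error that we have not analysed. Third, we do not know whether the factor $e^{C\sqrt{\log n}}$ in Theorem~\ref{thm:repair} can be removed.

\appendix
\section{Proofs}\label{app}

Write $\|\cdot\|_q$ for the $L^q$ norm under the joint law. We write $X=\OO(h)$ if $\|X\|_q\le C_qh$ for every $q\ge1$, with $C_q$ depending only on $q$ and $s$. Such bounds add, multiply, and are preserved by conditional expectation. In both families
\[
e^{-|x|}/4\le b''(x)\le e^{|x|},\qquad |b'''|\le b'',\qquad |b''''|\le b''.
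\]
Hence $\log\mu_k'$ is $1$-Lipschitz. The function $\kappa=b'''/b''$ is $1$-Lipschitz and bounded by $1$, and $\kappa=1$ for the Poisson family. Also $w_k\ge1$. All posteriors below have Gaussian tails and all integrands grow at most exponentially, which justifies the integrations by parts.

\subsection{Moment bounds}

Let $t_k=\log\{(y_k+1)/n_k\}$ in the Poisson case and $t_k=\log\{(y_k+1)/(n_k-y_k+1)\}$ in the logistic case. Put $r_k=w_k/\mu_k'(\eta_k)$ and $\chi_k=(r_k-1)^2/r_k$.

\begin{lemma}\label{lem:counts}
For all $q\ge1$,
\[
\|r_k-1\|_q+\|\log r_k\|_q+\|t_k-\eta_k\|_q\le\frac{e^{Cq}}{\sqrt{n_k}},\qquad \|1/r_k\|_q\le e^{Cq},\qquad\|\chi_k\|_q\le\frac{e^{Cq}}{n_k}.
\]
In particular $1/w_k=\OO(1/n_k)$.
\end{lemma}

\begin{proof}
It suffices to treat integer $q$. Let $Y$ be $y_k$ or, in the logistic case, either of $y_k$ and $n_k-y_k$. Given $\eta$, it is Poisson or binomial with mean $\lambda\ge n_ke^{-|\eta_k|}/2$. Put $V=(Y+1)/\lambda$.

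By Bernstein's inequality, the conditional $L^q$ norm of $V-1$ is at most $Cq(\lambda^{-1/2}+\lambda^{-1})$. Since $\|e^{|\eta_k|}\|_q\le2e^{qs^2/2}$, we get $\|V-1\|_q\le e^{Cq}/\sqrt{n_k}$. Shifting the index in the probability mass function gives $E\{\prod_{i=1}^q(Y+i)^{-1}\mid\eta\}\le\lambda^{-q}$. As $Y+i\le i(Y+1)$, it follows that $EV^{-q}\le q!$.

In the Poisson case $r_k=V$ and $t_k-\eta_k=\log V$. In the logistic case $r_k=V_1V_2$ and $t_k-\eta_k=\log V_1-\log V_2$, for the two choices of $Y$. The claims follow from $|\log V|\le|V-1|(1+1/V)$ and H\"older's inequality.
\end{proof}

The next lemma evaluates the Jensen gap that a tangent line ignores.

\begin{lemma}\label{lem:gap}
Let $\FF$ be generated by a subset of the counts that includes $y_k$. Put $\bar\eta_k=E(\eta_k\mid\FF)$ and $g_k=E\{\mu_k(\eta_k)\mid\FF\}-\mu_k(\bar\eta_k)$. Then
\[
\eta_k-\bar\eta_k=\OO(n_k^{-1/2}),\qquad g_k=\OO(1),\qquad g_k=\tfrac12\kappa(\eta_k)+\OO\bigl\{(1+\Omega_{kk}^{1/2})n_k^{-1/2}\bigr\}.
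\]
\end{lemma}

\begin{proof}
Let $\delta=\eta_k-\bar\eta_k$ and $v=E(\delta^2\mid\FF)$. Since $t_k$ is $\FF$-measurable, $\delta=(\eta_k-t_k)-E(\eta_k-t_k\mid\FF)=\OO(n_k^{-1/2})$. Jensen's inequality gives $e^{|\bar\eta_k|}=\OO(1)$. Taylor's formula then yields
\[
g_k=\tfrac12\kappa(\bar\eta_k)\mu_k'(\bar\eta_k)v+\OO(n_k^{-1/2})=\OO(1).
\]
Integrating by parts in the $k$th coordinate of the posterior,
\[
1=E\bigl[\delta\{\mu_k(\eta_k)-y_k+(\Omega\eta)_k\}\mid\FF\bigr]=\mu_k'(\bar\eta_k)v+\OO(n_k^{-1/2})+E\{\delta(\Omega\eta)_k\mid\FF\}.
\]
Under the joint law $(\Omega\eta)_k\sim N(0,\Omega_{kk})$, so the last term is $\OO(\Omega_{kk}^{1/2}n_k^{-1/2})$. Substitute for $\mu_k'(\bar\eta_k)v$ and use $|\kappa(\bar\eta_k)-\kappa(\eta_k)|\le|\delta|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:repair}}\label{app:repair}

Write $G_j=G_j(\eta;w)$. Each pair $(\eta^{(i)},y)$ has the law of $(\eta,y)$. By convexity, it suffices to prove unbiasedness and the upper bounds for $G_j$.

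\emph{Unbiasedness.} With the count weights, the vector $u$ in \eqref{eq:G} depends only on $y_{-j}$. Since $E\{\nabla U_j(\eta)\mid y_{-j}\}=0$, we have $E(G_j\mid y_{-j})=m_j$.

\emph{One fold.} The inequality of \citet{bl} states that if a density is proportional to $e^{-U}$, with $U$ twice continuously differentiable and $\nabla^2U$ positive definite, then $\var F\le E\{\nabla F^\top(\nabla^2U)^{-1}\nabla F\}$ for smooth square-integrable $F$. The gradient $h$ of $G_j(x;w)$ has $h_j=0$ and $h_k=u_k\{w_k-\mu_k'(x_k)\}$ for $k\ne j$. Dropping $\Omega$ from the Hessian gives
\[
h^\top(\nabla^2U_j)^{-1}h=\sup_v\{2h^\top v-v^\top(\nabla^2U_j)v\}\le\sum_{k\ne j}\frac{h_k^2}{\mu_k'(x_k)}.
\]
Put $c_{jk}=w_ku_k^2$ for $k\ne j$, and $c_{jj}=0$. We obtain
\begin{equation}\label{eq:BL}
E(G_j-m_j)^2\le E\sum_kc_{jk}\chi_k .
\end{equation}
By \eqref{eq:row}, $\sum_kc_{jk}\le s^2$. Lemma~\ref{lem:counts} now gives, for every $q\ge1$,
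\begin{equation}\label{eq:fold}
E(G_j-m_j)^2\le s^2E\max_k\chi_k\le s^2J^{1/q}e^{Cq}/n_{\min}.
\end{equation}
Taking $q=2+\sqrt{\log J}$ proves the second bound.

\emph{The fold average.} Let $W=\diag(w)$ and $Q=(K+W^{-1})^{-1}$. In the Gaussian working model $z$ has precision matrix $Q$, and $E(\eta_j\mid z_{-j})=E(z_j\mid z_{-j})$. Comparing coefficients gives $w_ku_k=-Q_{jk}/Q_{jj}$ for $k\ne j$. Furthermore $1/Q_{jj}\le K_{jj}+1/w_j\le1+s^2$ and $QW^{-1}Q\preceq Q\preceq W$. Hence, for each $k$,
\[
\sum_j\frac{c_{jk}}{w_j}\le(1+s^2)^2\,\frac{(QW^{-1}Q)_{kk}}{w_k}\le(1+s^2)^2 .
\]
For $q\ge2$, H\"older's inequality gives
\begin{align*}
\frac1JE\sum_{j,k}c_{jk}\chi_k
&\le\Bigl(\frac1JE\sum_{j,k}\frac{c_{jk}}{w_j}\chi_k^q\Bigr)^{1/q}\Bigl(\frac1JE\sum_{j,k}c_{jk}w_j^{1/(q-1)}\Bigr)^{1-1/q}\\
&\le C\max_k\|\chi_k\|_q\,\max_j(Ew_j)^{1/q}.
\end{align*}
Since $Ew_j\le Cn_j$, this is at most $Ce^{Cq}n_{\max}^{1/q}/n_{\min}$. Take $q=2+\sqrt{\log n_{\max}}$ and apply \eqref{eq:BL}.

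\emph{The lower bound.} First let $J=2$ and $\Omega=I+aa^\top$ with $a=(1,\sqrt n)^\top$. Put $X=\sqrt n\,\eta_2$ and $T=(w_2-n)/\sqrt n$. Then $X\sim N(0,\tau_n)$ with $\tau_n=2n/(n+2)$. The variable $T$ is $\OO(1)$ and converges in law to $N(0,3)$. For fold $1$,
\[
\sqrt n\,u_2=-\frac n{2+n+2w_2}=-\frac13+\OO(n^{-1/2}),\qquad G_1=u_2\bigl\{y_2-n+TX-\tfrac12X^2+\OO(n^{-1/2})\bigr\}.
\]
Use $m_1=E(G_1\mid y_2)$, $t_1^2=\eta_1^2+\OO(n^{-1/2})$ and $E(\eta_1^2\mid\eta_2,y_2)=X^2/4+1/2$. These give
\[
\sqrt n\,E\{(\tilde A_1-m_1)t_1^2\}=\sqrt n\,E\{(G_1-m_1)t_1^2\}=-\tfrac1{12}E\cov\bigl(TX-\tfrac12X^2,\,X^2\mid T\bigr)+o(1).
\]
The density of $X$ given $T$ is proportional to
\[
\exp\bigl\{-x^2/(2\tau_n)+(T-n^{-1/2})x-n(e^{x/\sqrt n}-1-x/\sqrt n)\bigr\}.
\]
By dominated convergence its moments tend to those of $N(2T/3,2/3)$, uniformly for bounded $T$. The conditional covariance thus tends to $8T^2/27-4/9$. It is $\OO(1)$, so its expectation tends to $4/9$. The Cauchy--Schwarz inequality gives $E(\tilde A_1-m_1)^2\ge c/n$ for large $n$. For general $J$, use $\lfloor J/2\rfloor$ independent pairs, and one further independent $N(0,1)$ predictor if $J$ is odd. \qed

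\subsection{The upper bound in Theorem~\ref{thm:rate}}\label{app:upper}

Here and in Appendix~\ref{app:lower}, $\bar\eta$ and $g$ are as in Lemma~\ref{lem:gap} with $\FF=\sigma(y)$, and $u$ is computed from the count weights. Put
\[
B_j=\sum_{k\ne j}u_kg_k,\qquad Z^2=\sum_kg_k^2/w_k .
\]
By \eqref{eq:row} and the two lemmas, $|B_j|\le sZ=\OO(\sqrt{J/n})$. The upper bound is trivial for $J>n$, and otherwise follows from the next expansion.

\begin{lemma}\label{lem:exp}
If $n_k=n\ge J$ and $K\in\mathcal K_s$, then $E\min\{1,(\hat A_j-m_j-B_j)^2\}\le C\sqrt J/n$.
\end{lemma}

\begin{proof}
Let
\[
L=\max_k\bigl[\,|\log\{\mu_k'(\bar\eta_k)/w_k\}|+Z/\sqrt{w_k}\,\bigr].
\]
Each term in the maximum is $\OO(n^{-1/2})$, so $\|L\|_4^2\le C\sqrt J/n$. In particular $\Pr(L>1/4)\le C\sqrt J/n$. From now on assume $L\le1/4$.

\emph{Locating the mode.} Put $d=\hat\eta-\bar\eta$ and $D^2=\sum_kw_kd_k^2$. The mode solves $\Omega\hat\eta+\mu(\hat\eta)=y$. The posterior score has mean zero, so $\Omega\bar\eta+\mu(\bar\eta)+g=y$. Subtracting and multiplying by $d$ gives
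\begin{equation}\label{eq:mono}
\sum_kd_k\{\mu_k(\hat\eta_k)-\mu_k(\bar\eta_k)\}\le g^\top d\le ZD .
\end{equation}
We claim that $D\le4Z$. If $Z=0$, this follows from \eqref{eq:mono} and strict monotonicity of $\mu_k$. Otherwise suppose $D>4Z$, and put $d^\circ=4Zd/D$. Since $|d_k^\circ|\le4Z/\sqrt{w_k}$, we have $\mu_k'\ge w_k/e$ between $\bar\eta_k$ and $\bar\eta_k+d_k^\circ$. By monotonicity, the left side of \eqref{eq:mono} is at least $e^{-1}\sum_kw_kd_kd_k^\circ=4ZD/e$, a contradiction. Consequently
\begin{equation}\label{eq:comp}
e^{-4L}\le\mu_k'(x)/w_k\le e^{4L}\qquad\text{for $x$ between $\bar\eta_k$ and $\hat\eta_k$}.
\end{equation}

\emph{Changing the point.} Let $\bar A_j=E\{G_j(\eta;w)\mid y\}$. By \eqref{eq:G},
\[
G_j(\hat\eta;w)-\bar A_j-B_j=\sum_{k\ne j}u_k\{w_kd_k-\mu_k(\hat\eta_k)+\mu_k(\bar\eta_k)\}.
\]
By \eqref{eq:comp} and \eqref{eq:row}, the absolute value is at most $CL\sum_{k\ne j}w_k|u_kd_k|\le CLZ$.

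\emph{Changing the weights.} We have $\nabla U_j(\hat\eta)=\{y_j-\mu_j(\hat\eta_j)\}\ee_j$. Thus for any weights $\omega$,
\[
\hat\eta_j-G_j(\hat\eta;\omega)=u_j(\omega)\{y_j-\mu_j(\hat\eta_j)\}.
\]
By \eqref{eq:comp} and monotonicity of the matrix inverse, replacing $w$ by $\mu'(\hat\eta)$ multiplies $u_j$ by a factor in $[e^{-4L},e^{4L}]$. Therefore $|\hat A_j-G_j(\hat\eta;w)|\le CL|\hat\eta_j-G_j(\hat\eta;w)|$.

Combining these bounds with $|d_j|\le4Z$ and $|B_j|\le sZ$,
\[
|\hat A_j-m_j-B_j|\le CL(Z+|\bar\eta_j|+|m_j|)+C|\bar A_j-m_j| .
\]
The factor in parentheses is $\OO(1)$, so the first term has second moment at most $C\|L\|_4^2$. The second has second moment at most $C\sqrt J/n$, by Jensen's inequality and \eqref{eq:fold} with $q=2$.
\end{proof}

\subsection{The lower bound in Theorem~\ref{thm:rate}}\label{app:lower}

First let $J\le n$ be a multiple of $4$, and put $\alpha=\sqrt{n/J}\ge1$. Split the clusters into four equal groups, on which $(a_k,\ell_k)$ equals
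\[
(1,1),\qquad(-1,1),\qquad(\alpha,1),\qquad(-\alpha,2).
\]
Let $\Lambda=\diag(\ell)$ and $\eta=\beta_0\one+\theta$, where the intercept $\beta_0\sim N(0,1)$ is independent of $\theta\sim N\{0,(\Lambda+aa^\top)^{-1}\}$. Then $K_{kk}\le2$. Since $a^\top\one=0$,
\[
\Omega=\Lambda+aa^\top-\frac{\ell\ell^\top}{1+\one^\top\ell}.
\]
In particular $\Omega_{kk}\le2+\alpha^2$, and Lemma~\ref{lem:gap} gives $g_k=\kappa(\eta_k)/2+\OO(J^{-1/2})$.

Fix a fold $j$ in the first two groups. Put $\sigma=a^\top u$ and $\psi=\ell^\top u/(1+\one^\top\ell)$. The equations defining $u$ read
\[
u_j=1-a_j\sigma+\psi,\qquad u_k=\frac{-a_k\sigma+\ell_k\psi}{\ell_k+w_k}\quad(k\ne j).
\]
By \eqref{eq:row}, $\sum_k|u_k|\le s^2+s(\sum_k1/w_k)^{1/2}=\OO(1)$, so $\psi=\OO(1/J)$. Multiplying the equations by $a_k$ and summing gives
\[
\sigma=\frac{a_j+\OO(1/J)}{2+S},\qquad S=\sum_{k\ne j}\frac{a_k^2}{\ell_k+w_k}=\OO(1).
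\]
Let $f=\kappa/b''$, so that $f(x)=e^{-x}$ (Poisson) or $f(x)=e^{-x}-e^x$ (logistic). Lemma~\ref{lem:counts} gives $g_k/(\ell_k+w_k)=\{f(\eta_k)/2+\OO(J^{-1/2})\}/n$. Using $\alpha^2/n=1/J$, we obtain
\begin{equation}\label{eq:B}
\alpha B_j=-\frac{a_j}{2(2+S)}\cdot\frac1J\sum_k\frac{a_k}\alpha f(\eta_k)+\OO(J^{-1/2}).
\end{equation}

To evaluate the average, take an independent $\zeta\sim N(0,1)$ and put
\[
\theta^\circ=\theta+\zeta\Lambda^{-1}a/(1+a^\top\Lambda^{-1}a)^{1/2}.
\]
Then $\theta^\circ\sim N(0,\Lambda^{-1})$ has independent coordinates, and $|\theta_k^\circ-\theta_k|\le2|\zeta|/\sqrt J$. Replacing $\theta$ by $\theta^\circ$ therefore changes the average by $\OO(J^{-1/2})$. In both families $E\{f(\beta_0+\theta_k^\circ)\mid\beta_0\}=e^{1/(2\ell_k)}f(\beta_0)$, so the contributions of the first two groups cancel in conditional mean. By Chebyshev's inequality, the average in \eqref{eq:B} is $(e^{1/2}-e^{1/4})f(\beta_0)/4+o_P(1)$. Here $J\to\infty$, and the convergence is uniform in $n\ge J$.

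For $\epsilon\in(0,1)$, Lemma~\ref{lem:exp} gives $\Pr(\alpha|\hat A_j-m_j-B_j|>\epsilon)\le C\epsilon^{-2}J^{-1/2}$. Hence, uniformly in $n$ and $j$,
\[
\sqrt{n/J}\,(\hat A_j-m_j)=-\frac{a_j(e^{1/2}-e^{1/4})f(\beta_0)}{8(2+S)}+o_P(1).
\]
The variable $f(\beta_0)$ has a fixed law with no atom at zero, and $S$ is bounded in probability. So there are $c>0$ and $J_0$ such that $\Pr(|\hat A_j-m_j|\ge c\sqrt{J/n})\ge1/2$ whenever $J_0\le J\le n$.

For general $J,n\ge n_0$, use $\lfloor J/J_1\rfloor$ independent copies of this model, each with $J_1=4\lfloor\min(J,n)/4\rfloor$ clusters. Give the remaining clusters independent $N(0,1)$ predictors. Both $\hat A_j$ and $m_j$ depend only on the block containing $j$. At least a quarter of the folds therefore have error at least $c\sqrt{J_1/n}$ with probability at least $1/2$. Since $J_1\ge\min(J,n)/2$, the lower bound follows. \qed

\subsection{Proofs of Theorem~\ref{thm:any} and Corollary~\ref{cor:any}}\label{app:any}

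\emph{Step 1: the best linearization point.} Let $\eta^\circ$ minimize $U_j$. For any $\xi$, \eqref{eq:G} gives $G_j(\eta^\circ;\mu'(\xi))=\eta_j^\circ$. Therefore
\[
A_j(\xi)-\eta_j^\circ=\sum_{k\ne j}u_k\{\mu_k(\eta_k^\circ)-\mu_k(\xi_k)-\mu_k'(\xi_k)(\eta_k^\circ-\xi_k)\}.
\]
Each bracket is nonnegative because $\mu_k$ is convex. Here $u=(D+aa^\top)^{-1}\ee_j$ with $D$ positive and diagonal, so the Sherman--Morrison formula gives $u_k<0$ for $k\ne j$. Thus $A_j(\xi)\le\eta_j^\circ$, with equality at $\xi=\eta^\circ$. It follows that $\Delta_j=m_j-\eta_j^\circ$.

\emph{Step 2: a scalar equation.} Take $\bar\eta$ and $g$ as in Lemma~\ref{lem:gap} with $\FF=\sigma(y_{-j})$, and put $\bar\eta_j=m_j$. Let $H_k(x)=x+n_ke^x$, with inverse $h_k$. The equations $\nabla U_j(\eta^\circ)=0$ and $E\{\nabla U_j(\eta)\mid\FF\}=0$ read
\begin{align*}
\eta_j^\circ&=-a^\top\eta^\circ, & H_k(\eta_k^\circ)&=y_k-a_ka^\top\eta^\circ,\\
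m_j&=-a^\top\bar\eta, & H_k(\bar\eta_k)+g_k&=y_k-a_ka^\top\bar\eta,
\end{align*}
for $k\ne j$. Hence $\Delta_j=a^\top(\eta^\circ-\bar\eta)$ and $\eta_k^\circ=h_k(T_k+g_k-a_k\Delta_j)$, where $T_k=H_k(\bar\eta_k)$. So $\Delta_j$ is the zero of the strictly decreasing function
\[
\Phi(x)=\sum_{k\ne j}a_k\{h_k(T_k+g_k-a_kx)-h_k(T_k)\}-2x .
\]

\emph{Step 3: linearizing $\Phi$.} Put $p_k=h_k'(T_k)=1/(1+n_ke^{\bar\eta_k})$. Since $\Omega_{kk}=1+a_k^2$, Lemma~\ref{lem:gap} and \eqref{eq:cond} give
\begin{equation}\label{eq:pg}
p_k=e^{-\eta_k}/n_k+\OO(n_k^{-3/2}),\qquad g_k=\tfrac12+\OO(\rho).
\end{equation}
We have $0<h_k'<1$, and $1/h_k'=1+n_ke^{h_k}$ is $1$-Lipschitz. These facts imply, for all real $z$,
\begin{equation}\label{eq:taylor}
|h_k(T_k+z)-h_k(T_k)-p_kz|\le p_k^2z^2+8p_k^3z^4 .
\end{equation}
Indeed, if $p_k|z|\le1/2$, then $|h_k'(T_k+v)-p_k|\le2p_k^2|v|$ for $|v|\le|z|$, and we integrate. Otherwise the left side is at most $|z|\le8p_k^3z^4$.

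Let $L=8\sqrt e/\epsilon$, and allow the implied constants to depend on $\epsilon$. Put $\nu_k=1+a_kx_0$, which is at most $\sqrt{n_k}$. For $0\le x\le L^2x_0$,
\[
|g_k-a_kx|\le|g_k|+L^2a_kx_0=\OO(\nu_k).
\]
At $z=g_k-a_kx$, the supremum over these $x$ of the right side of \eqref{eq:taylor} is thus
\[
\OO(\nu_k^2n_k^{-2}+\nu_k^4n_k^{-3})=\OO(\nu_kn_k^{-3/2})=\OO(\rho\nu_k/n_k).
\]
By \eqref{eq:pg}, replacing $p_k(g_k-a_kx)$ by $(\frac12-a_kx)e^{-\eta_k}/n_k$ has a cost of the same order. Summing over $k$,
\begin{equation}\label{eq:Phi}
E\sup_{0\le x\le L^2x_0}\bigl|\Phi(x)-\tfrac12\tilde P+(2+\tilde R)x\bigr|\le C_\epsilon\rho(P+x_0R)\le2C_\epsilon\rho P .
\end{equation}

\emph{Step 4: locating the zero.} The ratio $\tilde P/P$ is a weighted average of the $e^{-\eta_k}$. By Jensen's inequality, its reciprocal is at most the same average of the $e^{\eta_k}$. Both therefore have expectation at most $\sqrt e$, and likewise for $\tilde R/R$. With probability at least $1-\epsilon/2$, the two ratios lie in $[1/L,L]$. On this event $\tilde x=\tilde P/(4+2\tilde R)$ satisfies
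\[
x_0/(4L^2)\le\tilde x\le L^2x_0/2 .
\]
Choose $\rho$ so small that, by Markov's inequality, the supremum in \eqref{eq:Phi} is below $\epsilon P/(2L)$ with probability at least $1-\epsilon/2$. At $x=(1\pm\epsilon)\tilde x$, the linear function $\frac12\tilde P-(2+\tilde R)x$ equals $\mp\epsilon\tilde P/2$. On the intersection of the two events, then,
\[
\Phi\{(1-\epsilon)\tilde x\}>0>\Phi\{(1+\epsilon)\tilde x\}.
\]
This proves Theorem~\ref{thm:any}, with $c_\epsilon=(1-\epsilon)/(4L^2)$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Take $\epsilon=1/2$ in Theorem~\ref{thm:any}, and let $n\ge64/\rho^2$. If $J>n$, put $a=\one$. Then $1/2\le x_0<1$ and \eqref{eq:cond} holds in every fold.

If $J\le n$, put $\gamma=\rho/6$. Let $a_k=\gamma\sqrt{n/J}$ on $\lfloor J/2\rfloor$ clusters and $a_k=1$ on the others. For a fold of the second kind, $\gamma\sqrt{J/n}/3\le P\le2$ and $R\le2$. Hence $\gamma\sqrt{J/n}/9\le x_0\le2$. Condition~\eqref{eq:cond} holds because $1+3a_k\le4+3\gamma\sqrt n\le\rho\sqrt n$.

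In both cases $\Delta_j\ge c_{1/2}x_0$ with probability at least $1/2$.
\end{proof}

\end{document}
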